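**A short convergence proof for Belbas's approximation scheme in optimal control of Volterra integral equations**

Claude

*Autonomous unpublished manuscript*

Abstract. Belbas approximates a controlled Volterra equation on $[0,T]$ by $N+1$ controlled ordinary differential equations, obtained from a polynomial approximation of the kernel. We give a short proof that the trajectories, costs and value functions converge. We assume that the kernel and the costs are Lipschitz in the state, that the $(N+1)$-th derivative of the kernel in the outer time is bounded by $M_N$ with $M_NT^{N+2}/(N+1)!\to0$, and that the polynomial obeys the corresponding Taylor error bound. Truncating the initial data turns out to be the same operation as truncating the kernel, so one remainder estimate covers all initial times, without infinite series. For bounded $M_N$ and suitable centres of expansion, we also recover the two explicit rates of the original paper. An example shows that both need correction when the centre is $0$.

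## 1. Introduction and statement of the problem.

The state of the system considered here obeys

$$x(\tau)=x_0(\tau)+\int_0^\tau f(\tau,s,x(s),u(s))\,ds,\qquad 0\le \tau\le T.$$

--- (1.1)

The *history*, meaning the control and the state before some time $t$, is given. The rest of the control is chosen from a class $U$ of measurable controls on $[t,T]$ so as to minimize

$$J(u):=\int_t^T F(s,x(s),u(s))\,ds+F_0(x(T)).$$

--- (1.2)

Belbas [B] made this problem accessible to finite-dimensional dynamic programming by replacing $f$ with a polynomial $f_N$ in $\tau$. The main result, [B, Theorem 3.2], states that the approximate value functions converge to the optimal cost, and gives a rate. It rests on an estimate for trajectories [B, Theorem 3.1], and the case $t=0$ is proved separately [B, Theorems 2.1–2.3]. We treat all five statements by one argument.

We write $\partial$ for differentiation in the first argument of a kernel, and $p_k(\tau):=\tau^k/k!$. For $N\ge1$, the conditions are those of [B]. They are needed only for the states and controls that actually occur.

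(A1) The functions $f$, $F$, $F_0$ are Lipschitz in $x$, with constants $L_0$, $L_F$, $L_{F_0}$ independent of the other variables.

(A2) The kernel $f$ is of class $C^{N+1}$ in $\tau\in[0,T]$, and $|\partial^{N+1}f|\le M_N$.

(A3) The kernel $f_N$ is a polynomial in $\tau$ of degree at most $N$, and $|f-f_N|\le M_N\,p_{N+1}(\tau)$ for $t\le s\le\tau\le T$.

As in [B], it is part of the formulation that each admissible control determines continuous exact and approximate trajectories, and that the integrals and optimal costs involved are finite. We bound all errors by fixed multiples of

$$\delta_N:=\frac{M_N\,T^{N+2}}{(N+1)!}.$$

--- (1.3)

This tends to $0$ when $M_N$ is bounded, which is the condition used in the proofs of [B].

The proof in [B] expands the influence of the history in an infinite Taylor series, derives an equation restarted at time $t$, estimates two infinite tails, and solves the resulting comparison equations explicitly. Our convergence proof needs none of these steps. *Starting the differential equations from $N+1$ initial values amounts to replacing $f$, for $s<t$, by its Taylor polynomial about $t$.* The approximate trajectory therefore satisfies (1.1) itself up to a residual of size $\delta_N$, whatever the initial time. From there we use a Gronwall comparison and pass to infima, as [B] does.

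The explicit rates printed in [B] require a qualification. They are false in general if $f_N$ is read as the Taylor polynomial about $0$. In section 4 we prove each of them for a suitable centre of expansion, and we give a sharp replacement that holds for every $f_N$ allowed by (A3).

The conversion of Volterra equations into differential systems through separable kernels is older than [B]; see [BW], and [LT] for control problems. Related approximations for stochastic control appear in [AMP] and [PT]. Holding the outer time fixed as a parameter is the device of [VZ] and [PT]. Histories serve as initial positions in [Go], where a restarted motion is also written as an integral from time $0$. Our telescoping sum comes from the textbook proof of Taylor's formula, and our proof of Gronwall's inequality [Gr] uses Bielecki's exponential weight [Bi]. We know of no earlier proof of the theorem itself other than the one in [B].

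## 2. Derivation of the residual equation.

Denote the Taylor polynomial of $f$ about $\tau=c$ by

$$P_cf(\tau,s,x,u):=\sum_{k=0}^{N}\partial^kf(c,s,x,u)\,p_k(\tau-c).$$

By (A2) and Taylor's theorem,

$$|f-P_cf|\le M_N\,p_{N+1}(\tau-c)\le M_N\,p_{N+1}(\tau)\qquad(0\le c\le\tau).$$

--- (2.1)

In particular, each of $P_0f$, $P_tf$ and $P_sf$ may serve as $f_N$.

We now describe the scheme of [B]. The history enters through the numbers

$$\xi_n:=\int_0^t\partial^{n-1}f(t,s,x(s),u(s))\,ds.$$

--- (2.2)

Arrange $f_N$ in powers of $\tau-s$, as $f_N=\sum_{n=1}^{N+1}g_n(s,x,u)\,p_{n-1}(\tau-s)$. The approximate trajectory on $[t,T]$ is $y:=x_0+y_1$, where the absolutely continuous functions $y_n$ solve

$$\dot y_n(s)=g_n(s,y(s),u(s))+y_{n+1}(s),\quad y_n(t)=\xi_n\quad(1\le n\le N+1);\qquad y_{N+2}:=0.$$

--- (2.3)

Let $J_N(u)$ be the cost (1.2) with $y$ in place of $x$, and put

$$V:=\inf_{u\in U}J(u),\qquad V_N:=\inf_{u\in U}J_N(u).$$

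It is a hypothesis of [B, Theorem 3.2] that the solution of the dynamic programming equation for (2.3) equals the optimal cost $V_N$. The theorem is thus an assertion about $V-V_N$.

Fix $\tau\in[t,T]$. By (2.3), for almost every $s\in[t,\tau]$,

$$\frac{d}{ds}\sum_{n=1}^{N+1}y_n(s)\,p_{n-1}(\tau-s)=f_N(\tau,s,y(s),u(s)),$$

since the terms $\pm y_{n+1}p_{n-1}$ cancel in pairs. At $s=\tau$ the sum equals $y_1(\tau)$. Integration gives

$$y(\tau)=x_0(\tau)+\sum_{n=1}^{N+1}\xi_n\,p_{n-1}(\tau-t)+\int_t^\tau f_N(\tau,s,y(s),u(s))\,ds.$$

--- (2.4)

This is the approximating integral equation of [B], and it is the only equation for $y$ that we use below.

By (2.2), the finite sum in (2.4) is exactly $\int_0^tP_tf(\tau,s,x(s),u(s))\,ds$. Extend $y$ by setting $y:=x$ on $[0,t)$, and define

$$R(\tau,s):=\begin{cases}(f-P_tf)(\tau,s,y(s),u(s)),& s<t,\\ (f-f_N)(\tau,s,y(s),u(s)),& s\ge t,\end{cases}\qquad r(\tau):=\int_0^\tau R(\tau,s)\,ds.$$

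By (2.1) and (A3), both cases obey the same bound $|R|\le M_Np_{N+1}(\tau)$. Hence (2.4) becomes

$$y(\tau)+r(\tau)=x_0(\tau)+\int_0^\tau f(\tau,s,y(s),u(s))\,ds,\qquad |r(\tau)|\le M_N\,\tau\,p_{N+1}(\tau)\le\delta_N.$$

--- (2.5)

## 3. Convergence of the parametrized costs.

Call a continuous function $\zeta$ on $[t,T]$ a *majorant* for the control $u$ if

$$|r(\tau)|+L_0\int_t^\tau\zeta(s)\,ds\le\zeta(\tau)\qquad(t\le\tau\le T).$$

--- (3.1)

By (2.5), the function $\delta_Ne^{L_0(\tau-t)}$ is a majorant for every control. It suffices for convergence. We allow other majorants so that the same proof also yields the finer rates.

<u>Theorem 3.1.</u> Assume (A1)–(A3). For each $u\in U$ choose a majorant $\zeta_u$, and set

$$\psi(u):=L_F\int_t^T\zeta_u(s)\,ds+L_{F_0}\zeta_u(T),\qquad \psi^*:=\sup_{u\in U}\psi(u).$$

Then:

(a) $|x-y|\le\zeta_u$ on $[t,T]$.

(b) $|J(u)-J_N(u)|\le\psi(u)$, and $|V-V_N|\le\psi^*$.

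(c) If $J_N(u)\le V_N+\varepsilon$, then $V\le J(u)\le V+\varepsilon+2\psi^*$.

The majorants can always be chosen so that

$$\zeta_u\le e^{L_0T}\delta_N,\qquad \psi^*\le(L_FT+L_{F_0})\,e^{L_0T}\delta_N.$$

--- (3.2)

Consequently, if (A1)–(A3) hold for every $N$ and $\delta_N\to0$, then $y\to x$, $J_N\to J$ and $V_N\to V$, uniformly in $\tau$, the initial time, the history and the control. Controls that are $\varepsilon_N$-suboptimal for $J_N$, with $\varepsilon_N\to0$, then form a minimizing sequence for $J$.

<u>Proof:</u> Subtract (2.5) from (1.1). The integrands agree for $s<t$, so (A1) gives

$$|x(\tau)-y(\tau)|\le|r(\tau)|+L_0\int_t^\tau|x(s)-y(s)|\,ds.$$

--- (3.3)

By (3.1), the function $w:=|x-y|-\zeta_u$ satisfies $w(\tau)\le L_0\int_t^\tau w(s)\,ds$. Let $m$ be the maximum of $e^{-L_0(\tau-t)}w(\tau)$ on $[t,T]$. At a point $\tau$ where it is attained,

$$m\,e^{L_0(\tau-t)}\le L_0\int_t^\tau m\,e^{L_0(s-t)}\,ds=m\,e^{L_0(\tau-t)}-m.$$

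Thus $m\le0$, which is (a).

The Lipschitz conditions on $F$ and $F_0$ turn (a) into the first part of (b). Taking infima in $J_N-\psi^*\le J\le J_N+\psi^*$ gives the second part. For (c),

$$J(u)\le J_N(u)+\psi^*\le V_N+\varepsilon+\psi^*\le V+\varepsilon+2\psi^*.$$

Finally, the choice $\zeta_u(\tau)=\delta_Ne^{L_0(\tau-t)}$ gives (3.2). ///

<u>Remark 3.1.</u> The number $V_N$ depends on the history only through $\xi_1,\dots,\xi_{N+1}$. When $\delta_N\to0$, the limit $V$ is therefore a function of $t$ and the sequence $\xi$ alone. So the parametrization by $(t,\xi)$, which [B] obtains by a series expansion, follows from the theorem. ///

<u>Remark 3.2.</u> Some restriction on the growth of $M_N$ is necessary. For $f=e^{-1/\tau}$, extended by $0$ at $\tau=0$, every $M_N$ is finite. Yet $P_0f=0$, so for $t=0$ and $f_N=P_0f$ the error is $\tau e^{-1/\tau}$ for all $N$. ///

## 4. Connection between the residual and the error bounds of [B].

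The convergence proof is complete, and it remains to compare rates. Those of [B] are built from the solutions $z_N$ and $\zeta_N$ of

$$z_N(\tau)=M_N\,p_{N+2}(\tau)+L_0\int_0^\tau z_N(s)\,ds,\qquad \zeta_N(\tau)=\varphi_N(\tau)+L_0\int_t^\tau\zeta_N(s)\,ds,$$

--- (4.1)

where

$$\varphi_N(\tau):=\sum_{n\ge N+2}p_{n-1}(\tau-t)\left[\,|\xi_n|+\int_t^\tau|\partial^{n-1}f(t,s,y(s),u(s))|\,ds\right].$$

The rate $\omega_N(T)$ of [B, Theorems 2.2 and 2.3] is our $\psi(u)$ for $t=0$ and $\zeta_u=z_N$. The rate $\psi_N$ of [B, Theorem 3.2] is our $\psi(u)$ for $\zeta_u=\zeta_N$. The latter depends on the control, so as a bound on optimal costs we read it with a supremum over $u$. By Theorem 3.1, we only have to check that these functions are majorants.

Recall that the solution of $\zeta=\varphi+L_0\int_a^\tau\zeta$ is $\varphi(\tau)+L_0\int_a^\tau e^{L_0(\tau-s)}\varphi(s)\,ds$. It increases with $\varphi$, and for $\varphi\ge0$ it lies between $0$ and $e^{L_0T}\max\varphi$.

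<u>Theorem 4.1.</u> Assume (A1) and (A2). For every initial time, history and control, the following functions are majorants:

(i) $(N+2)z_N$, for any $f_N$ satisfying (A3);

(ii) $z_N$, if $f_N=P_sf$;

(iii) $\zeta_N$, if $f_N=P_tf$ and (A2) holds at all orders with $M:=\sup_kM_k<\infty$.

The first two are at most $e^{L_0T}\delta_N$, and the third is at most $MTe^{(L_0+1)T}p_{N+1}(T)$.

<u>Proof:</u> (i) The bound in (2.5) reads $|r|\le(N+2)M_Np_{N+2}$. Together with (4.1) and $z_N\ge0$, this gives (3.1).

(ii) Here $R(\tau,s)$ is the Taylor remainder about $\max(s,t)$. By (2.1), $|R(\tau,s)|\le M_Np_{N+1}(\tau-s)$. Integrating over $[0,\tau]$ gives $|r|\le M_Np_{N+2}$, and (3.1) follows as before.

(iii) Here $R(\tau,s)$ is the Taylor remainder about $t$ for every $s$. By (2.1) at all orders, it is the uniformly convergent sum of the omitted Taylor terms. Integrating term by term and using (2.2) gives $|r|\le\varphi_N$, hence (3.1).

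For the size bounds, note that $(N+2)M_Np_{N+2}(T)=\delta_N$. Also, each bracket in $\varphi_N$ is at most $MT$, and $\sum_{k>N}p_k(T)\le e^Tp_{N+1}(T)$. ///

Both special centres are implicit in [B]. In case (ii), our system (2.3) is the infinite differential system of [B] cut off after $N+1$ equations. Case (iii) is the expansion actually used in the estimate [B, (3.10)].

<u>Remark 4.1.</u> The factor $N+2$ in (i) is sharp, and neither (ii) nor (iii) extends to $f_N=P_0f$. Take $x_0=0$, all measurable controls with values in $[-1,1]$, and

$$f=L_0x+u\,p_{N+1}(\tau),\qquad F=0,\qquad F_0(x)=x,$$

so that $M_N=1$, $L_F=0$ and $L_{F_0}=1$. With $f_N=P_0f=L_0x$ and zero history, we have $y=0$ and $J_N=V_N=0$. The constant controls $u=\pm1$ on $[t,T]$ give $x=\pm X$, where

$$X(\tau)=(\tau-t)\,p_{N+1}(\tau)+L_0\int_t^\tau X(s)\,ds.$$

Hence $|V-V_N|\ge X(T)$.

For $t=0$ we have $X=(N+2)z_N$, so the bounds (a) and (b) obtained from (i) are attained. The factor is lost in [B, (2.12)], where the remainder is evaluated at the integration variable instead of the outer time.

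For $0<t<\tau\le T$, every control satisfies

$$\varphi_N(\tau)\le(\tau-t)\,p_{N+1}(\tau-t)<(\tau-t)\,p_{N+1}(\tau).$$

Therefore $\sup_u\psi_N<X(T)\le|V-V_N|$. ///

<u>Remark 4.2.</u> One may also start from a bounded sequence $\xi$ that comes from no history. Following [B, (3.7)], define $x$ by (2.4) with $x$ in place of $y$, $f$ in place of $f_N$, and the sum taken over all $n$. Subtraction again gives (3.3), provided the part $\int_0^tR\,ds$ of $r$ is replaced by $\sum_{n\ge N+2}\xi_np_{n-1}(\tau-t)$. Theorem 3.1 then holds with $\delta_N+e^Tp_{N+1}(T)\sup_n|\xi_n|$ in place of $\delta_N$. Under the conditions of Theorem 4.1(iii) we still have $|r|\le\varphi_N$, so $\zeta_N$ remains a majorant. ///
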